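# The Step Size Cost of Joint Sparsity in Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The accumulation points of Armijo-type hard thresholding (AHT) for joint sparse recovery (JSR) are α-stationary. Such a point can differ from the signal unless α exceeds a critical step size. In this paper, we determine how much this step size can grow from one noiseless measurement vector to many, with the sensing matrix fixed. For row sparsity s, over matrices with any 2s columns independent, the worst ratio is exactly 1/sin(π/2s), and two measurement vectors suffice to approach it. We then assume the restricted isometry property (RIP) of order 3s, with constants L ≤ U and κ = U/L, and compare with vectors of sparsity up to 3s. Among matrices whose joint critical step size is at least 1/U, the worst ratio is √κ up to logarithmic factors in κ. If the single-vector critical step size is below a small multiple of 1/(U√ln n), where n is the signal length, the ratio is O(√ln n) for every κ. This gives recovery conditions for AHT that involve single vectors only.

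**INDEX TERMS** Joint sparse recovery, hard thresholding, stationary point, step size, lower bound.

## I. INTRODUCTION

Let $A\in\mathbb R^{m\times n}$ with $n\ge2$, and let $Y=AX^*$, where $X^*\in\mathbb R^{n\times p}$ has at most $s$ nonzero rows. The JSR problem is to find $X^*$ by solving

$$\min \tfrac12\|AX-Y\|_F^2\quad\text{s.t.}\quad X\in S:=\{X:|\Gamma_r(X)|\le s\},\tag{1}$$

where $\Gamma_r(X)$ is the row support of $X$. The case $p=1$ is the single measurement vector (SMV) problem.

Pan and Zhu [1] proposed AHT for (1), combining the step size of normalized iterative hard thresholding [2] with Armijo backtracking. They proved that its accumulation points are α-stationary in the sense of Beck and Eldar [3] and are local minimizers. To conclude that such a point equals $X^*$, they imposed a restrictive RIP condition. Cartis and Thompson [4] showed for $p=1$ that it is enough to exclude the wrong stationary points.

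For several methods, uniform joint recovery reduces to the SMV problem. The null space property is the same for real vectors, complex vectors and matrices [5], [6]. The exact recovery condition of orthogonal matching pursuit also carries over (see [7]). For hard thresholding, RIP arguments extend to matrices with unchanged constants [8], [9]. However, those arguments, like the sharper SMV bound in [10], give only sufficient conditions. They do not compare the two problems on a given matrix.

In this paper, we make this comparison. Let $\tau_p(s)$ be the supremum of the step sizes at which some signal with $p$ columns has a wrong stationary point, and put $\bar\tau=\max_{s'\le3s}\tau_1(s')$. Throughout, $c$ and $C$ denote positive absolute constants. We prove the following.

- If any $2s$ columns of $A$ are independent, then $\tau_p(s)\le\tau_1(s)/\sin(\pi/2s)$. For every $s\ge2$, the constant is optimal already for $p=2$ (Theorems 1 and 4).
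- Under the RIP of order $3s$, if $\tau_p(s)\ge1/U$, then $\tau_p(s)/\bar\tau\le C\sqrt\kappa\ln(2\kappa)$ in all dimensions. For every $\kappa\ge57$, some such matrix has ratio at least $c\sqrt{\kappa/\ln\kappa}$ (Theorems 2 and 5).
- Under the same RIP, if $\bar\tau\le c/(U\sqrt{\ln n})$, then $\tau_p(s)\le C\sqrt{\ln n}\,\bar\tau$ (Theorem 3).

Thus the stationarity result of [1] can be turned into a reduction to single vectors, but the reduction has an unavoidable cost. To our knowledge, no such comparison has been published.

Section II proves the upper bounds and applies them to AHT. Section III constructs the worst-case examples. Section IV concludes the paper.

## II. STATIONARY POINTS AND UPPER BOUNDS

Denote $M:=A^\top A$ and $G(X):=M(X-X^*)$. We write $X_{(i)}$ for the $i$th row, $\|X\|_{2,\infty}$ for the largest row norm, and $\mathcal M_s(X)$ for the $s$th largest row norm. The RIP of order $3s$ means that

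$$L\|x\|^2\le\|Ax\|^2\le U\|x\|^2\quad\text{for all $3s$-sparse }x,$$

with $L>0$. Any such constants may be used, and $\kappa:=U/L$.

A point $X\in S$ is *α-stationary* if $X\in\Pi_S(X-\alpha G(X))$, where $\Pi_S$ keeps the $s$ largest rows. Equivalently [1], [3],

$$G(X)_{(i)}=0\ \ (i\in\Gamma_r(X)),\qquad \alpha\|G(X)\|_{2,\infty}\le\mathcal M_s(X).\tag{2}$$

**Definition 1:** An α-stationary point $X\ne X^*$ is called *spurious*. The *critical step size* $\tau_p(s)$ is the supremum of all $\alpha>0$ for which some $X^*\in S$ with $p$ columns has a spurious α-stationary point. It is zero if there is none.

Padding with zero columns shows that $\tau_1(s)\le\tau_p(s)$.

### A. ALGORITHM

Fix $\sigma>0$ and $0<\beta<1$. At $X^k$, let $G=G(X^k)$, and let $G_\Gamma$ keep only the rows in $\Gamma_r(X^k)$. AHT starts from the step $\|G_\Gamma\|_F^2/\|AG_\Gamma\|_F^2$. It multiplies the step by $\beta$ until $X^{k+1}\in\Pi_S(X^k-\alpha_kG)$ satisfies

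$$\|AX^{k+1}-Y\|_F^2\le\|AX^k-Y\|_F^2-\sigma\|X^{k+1}-X^k\|_F^2.\tag{3}$$

If $G_\Gamma=0$, any starting step in $[1/U,1/L]$ may be used. We impose no stopping test, and we put $\underline\alpha:=\beta/(U+\sigma)$. The next statement follows the arguments of [1], [4].

**Proposition 1:** Let the RIP of order $3s$ hold. If $X^*$ has no spurious $\underline\alpha$-stationary point, then AHT converges to $X^*$ from every $X^0\in S$.

*Proof:* Every step at most $1/(U+\sigma)$ satisfies (3) [1, Lemma 1], so $\alpha_k\in[\underline\alpha,1/L]$. By (3) and the RIP, the iterates are bounded and $X^{k+1}-X^k\to0$. Every accumulation point is therefore α-stationary for some $\alpha\ge\underline\alpha$. By (2), it is $\underline\alpha$-stationary, so it equals $X^*$. □

The following lemma describes spurious points through their errors.

**Lemma 1:**

(i) Let any $2s$ columns of $A$ be independent, and let $X$ be a spurious α-stationary point. Put $H=X-X^*$, $G=MH$, $\Gamma=\Gamma_r(X)$, $R=\Gamma\setminus\Gamma_r(X^*)$ and $T=\Gamma_r(X^*)\setminus\Gamma$. Then $G\neq0$, $|\Gamma|=s$, $1\le|T|\le|R|$, and

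$$G_\Gamma=0,\qquad\Gamma_r(H)\subseteq\Gamma\cup T,\qquad\|H_{(i)}\|\ge\alpha\|G\|_{2,\infty}\ \ (i\in R).$$

(ii) Let $\gamma,\lambda>0$, and let $h\in\mathbb R^n$ satisfy $(Mh)_{\Gamma'}=0$ and $\|Mh\|_\infty\le\lambda$. Suppose that $R'=\{i\in\Gamma':|h_i|\ge\gamma\}$ is nonempty and $|R'|\ge|\operatorname{supp}h\setminus\Gamma'|$. Then $\tau_1(|\Gamma'|)\ge\gamma/\lambda$.

*Proof:* (i) Since $\langle H,G\rangle=\|AH\|_F^2>0$, we have $G\ne0$. Then (2) gives $|\Gamma|=s$, and hence $|R|\ge|T|$. Only rows in $T$ contribute to $\langle H,G\rangle$, so $T\neq\emptyset$. On $R$, the rows of $H$ and $X$ agree.

(ii) Let $x$ equal $h$ on $R'$, $\gamma$ on $\Gamma'\setminus R'$, and zero elsewhere. Then $x^*=x-h$ is $|\Gamma'|$-sparse, $x\neq x^*$, and $x$ satisfies (2) with $\alpha=\gamma/\lambda$. □

### B. ARBITRARY MATRICES

Combining the columns of $Y$ is a known way to reduce JSR to an SMV problem [11]. We choose the combination by the optimal plank theorem [12], [13]: *for any $t$ unit vectors $u_i\in\mathbb R^p$, there is a unit vector $w$ with $|\langle u_i,w\rangle|\ge\sin(\pi/2t)$ for all $i$.*

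**Theorem 1:** If any $2s$ columns of $A$ are independent, then $\tau_p(s)\le\tau_1(s)/\sin(\pi/2s)$ for every $p$.

*Proof:* Take a spurious α-stationary point and use Lemma 1(i). Apply the plank theorem to the normalized rows $H_{(i)}$, $i\in R$. The vector $h=Hw$ has $(Mh)_\Gamma=0$ and $\|Mh\|_\infty\le\|G\|_{2,\infty}$. Lemma 1(ii) with $\Gamma'=\Gamma$ gives

$$\tau_1(s)\ge\alpha\sin\frac{\pi}{2|R|}.\tag{4}$$

Since $|R|\le s$, the result follows. □

### C. MATRICES WITH THE RIP

In this subsection, the RIP of order $3s$ holds. We use Gaussian rounding, as in semidefinite relaxation [14], together with random sparsification. The probability inequalities named below can be found in [15].

Fix a spurious α-stationary point with the notation of Lemma 1(i), scaled so that $\|G\|_{2,\infty}=1$. Put $t=|R|$ and $\Omega=\Gamma\cup T$. From $L\|H\|_F^2\le\langle H,G\rangle\le\sqrt t\|H\|_F$ and $\|H\|_F\ge\alpha\sqrt t$, we obtain $L\alpha\le1$.

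Let $E$ consist of the columns of the identity indexed by $T$. For $\Omega'\supseteq\Omega$ with $|\Omega'|\le3s$, let $W$ be the unique matrix with row support in $\Omega'$ such that $B:=MW$ agrees with $E$ on the rows in $\Omega'$. Applying Lemma 1(ii) to column $j$ of $W$, with $\Gamma'=\Omega'\setminus\{j\}$, gives

$$|W_{ij}|\le\bar\tau\,\|B\|_{2,\infty}\qquad(j\in T,\ i\ne j).\tag{5}$$

Let $\theta=1/400$. Take independent Bernoulli($\theta$) variables $\xi_j$, $j\in T$, and an independent standard Gaussian vector $w\in\mathbb R^p$. With $\circ$ denoting the entrywise product, define

$$y=G_Tw,\qquad h=\theta Hw+W\big((\xi-\theta)\circ y\big).\tag{6}$$

Then $Mh$ vanishes on $\Gamma$ and equals $\xi\circ y$ on $T$. Write $|\xi|=\sum_j\xi_j$ and $\Gamma'=\Omega\setminus\{j\in T:\xi_j=1\}$. We have

$$R\subseteq\Gamma',\qquad(Mh)_{\Gamma'}=0,\qquad|\operatorname{supp}h\setminus\Gamma'|\le|\xi|+|\Omega'\setminus\Omega|.\tag{7}$$

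Let $D$ be the number of $i\in R$ with $|h_i|\ge\theta\alpha/4$.

**Lemma 2:**

(i) Let $\zeta=a+\sum_j\zeta_j$, where $a$ is constant and the $\zeta_j$ are independent and centered, with $\zeta_j^2\le\mathbb E\zeta^2$ almost surely. Then $\mathbb P(\zeta^2\ge\mathbb E\zeta^2/4)\ge1/60$.

(ii) If $|W_{ij}|\le\theta\alpha$ for all $i\in R$ and $j\in T$, then $\mathbb ED\ge t/100$.

*Proof:* (i) With $v=\operatorname{Var}\zeta$, we have $\mathbb E\zeta^4\le8(a^4+3v^2+v\,\mathbb E\zeta^2)\le32(\mathbb E\zeta^2)^2$. The Paley–Zygmund inequality gives probability at least $9/512>1/60$.

(ii) For $i\in R$, we have $h_i=\langle b,w\rangle$, where $b=\theta H_{(i)}+\sum_j(\xi_j-\theta)W_{ij}G_{(j)}$. Part (i) applies to the component of $b$ along $H_{(i)}$. Hence $\|b\|\ge\theta\alpha/2$ with probability at least $1/60$. Given $b$, we have $|h_i|\ge\|b\|/2$ with probability at least $0.6$. □

The largest entry of $Mh$ may grow with $n$. To avoid this loss, we show that its excess over a fixed level is small. Let $\|g\|_{(t)}$ be the Euclidean norm of the $t$ largest entries of $|g|$, and put

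$$\Phi_u(g):=\|(|g|-u)_+\|_{(t)}.$$

This is the $\|\cdot\|_{(t)}$-distance from $g$ to $[-u,u]^n$. It is therefore convex, and $\Phi_{u+u'}(g+g')\le\Phi_u(g)+\Phi_{u'}(g')$. The next proof splits a Gaussian vector into independent copies, a device used in the study of multiple peaks [16].

**Lemma 3:** Let $g\in\mathbb R^n$ be a centered Gaussian vector whose entries have variance at most one, and assume $\mathbb E\|g\|_{(t)}^2\le t$. Then $\mathbb E\Phi_u(g)^2\le Ct\,e^{-u^2/50}$ for $u\ge2$.

*Proof:* Let $\nu_u(g)=|\{l:|g_l|>u\}|$ and $\psi(u)=\mathbb E\min\{\nu_u(g),t\}/t$.

The $t$th largest entry of $|g|$ has mean at most one and is a 1-Lipschitz function of a standard Gaussian vector. Since $u/\sqrt2-1\ge u/5$, Gaussian concentration shows that it exceeds $u/\sqrt2$ with probability at most $e^{-u^2/50}$.

Write $g=(g'+g'')/\sqrt2$ with independent copies $g',g''$. Outside an event of probability at most $2e^{-u^2/50}$, both

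$$I'=\{l:|g'_l|>u/\sqrt2\}\quad\text{and}\quad I''=\{l:|g''_l|>u/\sqrt2\}$$

have fewer than $t$ elements. If $|g_l|>u$, then $l\in I'\cup I''$. If moreover $l\in I'$, then $|g'_l|>1.2u$ or $|g''_l|>u/5$, and the case $l\in I''$ is symmetric. Since $g''$ is independent of $I'$ and $\mathbb P(|g''_l|>u/5)\le e^{-u^2/50}$, we obtain

$$\psi(u)\le2\psi(1.2u)+4e^{-u^2/50}.$$

We iterate this inequality. The remainder $2^j\psi(1.2^ju)$ tends to zero because $\psi(x)\le ne^{-x^2/2}$. Hence

$$\psi(u)\le4\sum_{j\ge0}2^je^{-1.44^ju^2/50}\le Ce^{-u^2/50}.$$

Finally, $\mathbb E\Phi_u(g)^2=t\int_u^\infty2(x-u)\psi(x)\,dx$, which gives the claim. □

**Theorem 2:** Let the RIP of order $3s$ hold. If a spurious α-stationary point exists for some $p$, then

$$\bar\tau\ge\frac{c\,\alpha}{\sqrt\kappa\,\ln\big(2\kappa/(L\alpha)\big)}.\tag{8}$$

In particular, $\tau_p(s)\ge1/U$ implies $\tau_p(s)\le C\sqrt\kappa\ln(2\kappa)\,\bar\tau$.

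*Proof:* Take $\Omega'=\Omega$, so that $H=WG_T$ and $G=BG_T$. For every vector $x$ indexed by $T$, we have $\|AWx\|^2=\langle Wx,Ex\rangle\le\|AWx\|\|x\|/\sqrt L$. Therefore,

$$\|Bx\|_{(t)}\le\sqrt U\|AWx\|\le\sqrt\kappa\|x\|,\qquad\|B\|_{2,\infty}\le\sqrt\kappa.\tag{9}$$

If $|W_{ij}|>\theta\alpha$ for some $i\in R$, then (5) proves (8). We may thus assume that Lemma 2(ii) applies.

*Step 1: The excess of the gradient.* Let $u\ge2$, and let $\bar y$ be $y$ clipped entrywise to $[-u,u]$. Then

$$Mh=\theta Gw+B\big((\xi-\theta)\circ\bar y\big)+B\big((\xi-\theta)\circ(y-\bar y)\big).$$

By (9), Lemma 3 applies to $\theta Gw/\sqrt\kappa$. It also applies to $B\zeta/\sqrt\kappa$, where $\zeta$ is a standard Gaussian vector indexed by $T$.

Given $w$, the variables $(\xi_j-\theta)\bar y_j$ are independent, centered and bounded by $u$. The expectation of a convex function does not decrease if we replace them, one at a time, by $u$ times random signs. By Jensen's inequality, the same is true if we then replace these by $2u\zeta_j$. The three terms of $Mh$ therefore satisfy

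$$\begin{aligned}
\mathbb E\,\Phi_{u\sqrt\kappa}(\theta Gw)^2&\le C\kappa t\,e^{-u^2/50},\\
\mathbb E\,\Phi_{2u^2\sqrt\kappa}\big(B((\xi-\theta)\circ\bar y)\big)^2&\le Cu^2\kappa t\,e^{-u^2/50},\\
\mathbb E\,\|B((\xi-\theta)\circ(y-\bar y))\|_{(t)}^2&\le\kappa\,\mathbb E\|y-\bar y\|^2\le2\kappa t\,e^{-u^2/2}.
\end{aligned}$$

With $\lambda=3u^2\sqrt\kappa$ and $\varepsilon=\Phi_\lambda(Mh)$, it follows that $\mathbb E\varepsilon^2\le Cu^2\kappa t\,e^{-u^2/50}$.

Choose $u^2=C_1\ln(2\kappa/(L\alpha))$ with a sufficiently large absolute constant $C_1$. Since $L\alpha\le1$, we then have $(1+256/(\theta L\alpha)^2)\,\mathbb E\varepsilon^2\le t/400$. Also $\mathbb E|\xi|\le t/400$ and $\mathbb ED\ge t/100$. We can thus fix an outcome for which

$$D>|\xi|+\varepsilon^2+\frac{256\,\varepsilon^2}{(\theta L\alpha)^2}.\tag{10}$$

In particular, $\varepsilon^2<t$.

*Step 2: Removing the excess.* For $J$ disjoint from $\Gamma'$ with $|J|\le t$, let $v$ minimize

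$$\Psi(v)=\tfrac12\|Av\|^2+\langle Mh,v\rangle+\lambda\sum_{j\notin\Gamma'}|v_j|$$

over vectors supported in $\Gamma'\cup J$. Then $M(h+v)$ vanishes on $\Gamma'$ and is bounded by $\lambda$ on $J$.

Start from $J=\emptyset$. If an entry $l$ of $M(h+v)$ exceeds $2\lambda$ in magnitude, add $l$ to $J$. A step of length $\lambda/U$ in coordinate $l$ shows that the minimum decreases by at least $\lambda^2/(2U)$. While $|J|\le t$, we therefore have

$$\frac L2\|v\|^2-\varepsilon\|v\|\le\Psi(v)\le-\frac{|J|\lambda^2}{2U}.$$

Hence $\|v\|\le2\varepsilon/L$ and $|J|\le\kappa\varepsilon^2/\lambda^2\le\varepsilon^2<t$. The process must stop, and at that point $\|M(h+v)\|_\infty\le2\lambda$.

At most $256\varepsilon^2/(\theta L\alpha)^2$ entries of $v$ exceed $\theta\alpha/8$ in magnitude. By (10), more than $|\xi|+|J|$ indices $i\in R$ satisfy $|h_i+v_i|\ge\theta\alpha/8$. By (7), Lemma 1(ii) applies to $h+v$ and gives $\bar\tau\ge\theta\alpha/(16\lambda)$. This is (8). The last assertion follows by letting $\alpha\to\tau_p(s)$. □

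For small step sizes, the dependence on $\kappa$ can be removed.

**Theorem 3:** Let the RIP of order $3s$ hold. There are absolute constants $c_0,C>0$ such that $\bar\tau\le c_0/(U\sqrt{\ln n})$ implies $\tau_p(s)\le C\sqrt{\ln n}\,\bar\tau$ for every $p$.

*Proof:* By (4), we may assume $t\ge400$. Put $k=\lfloor t/400\rfloor$, so that $t\le800k$. Put $\rho=\sqrt{2\ln(1600n)}$, so that $2ne^{-\rho^2/2}=1/800$.

Minimize $q(W)=\|AW\|_F^2-2\langle E,W\rangle$ over matrices with row support in $\Omega'=\Omega\cup J$, and over all $J\subseteq\Omega^c$ of size $\min\{k,n-|\Omega|\}$. The minimizer is the matrix $W$ associated with $\Omega'$ above. Let $\mu$ be the largest norm of a row of $B$ outside $\Omega'$, or zero if there is no such row.

We use the exchange argument of [3]. For $i\in J$ and $l\notin\Omega'$, delete row $i$ of $W$ and set row $l$ to $-B_{(l)}/U$. This changes $q$ by at most $U\|W_{(i)}\|^2-\|B_{(l)}\|^2/U$. By optimality,

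$$\|W_{(i)}\|\ge\mu/U\qquad(i\in J).\tag{11}$$

*Step 1: We show that $\rho\mu\le1$.* Suppose otherwise. Then $|J|=k$ and $\|B\|_{2,\infty}\le\rho\mu$. Put $\delta=10^{-5}$. If $|W_{ij}|>\sqrt\delta\mu/U$ for some $i\in J$, then (5) gives $\bar\tau\ge\sqrt\delta/(\rho U)$.

If there is no such entry, let $\eta_j$, $j\in T$, be independent, equal to $\pm1$ with probability $\delta/2$ each and to zero otherwise. By (11) and Lemma 2(i), the number $D'$ of $i\in J$ with $|(W\eta)_i|\ge\sqrt\delta\mu/(2U)$ has mean at least $k/60$. By Hoeffding's inequality, the event $\mathcal E'=\{\|B\eta\|_\infty\le\rho\mu\}$ fails with probability at most $1/800$. Thus

$$\mathbb E\big(D'1_{\mathcal E'}-|\operatorname{supp}\eta|\big)\ge k/60-k/800-\delta t>0.$$

For a suitable outcome, Lemma 1(ii) applies to $W\eta$ on $\Omega'\setminus\operatorname{supp}\eta$ and gives $\bar\tau\ge\sqrt\delta/(2\rho U)$. In both cases, the hypothesis is contradicted if $c_0$ is small enough.

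*Step 2: Rounding.* Now $\|B\|_{2,\infty}=1$. If $\bar\tau>\theta\alpha$, there is nothing to prove. Otherwise, (5) shows that Lemma 2(ii) applies to (6).

With probability at least $1-1/800$, we have $\|Gw\|_\infty\le\rho$. Given such a $w$, Hoeffding's inequality and $\rho\mu\le1$ give $\|B((\xi-\theta)\circ y)\|_\infty\le\rho$ with probability at least $1-1/800$. Hence $\mathcal E=\{\|Mh\|_\infty\le2\rho\}$ fails with probability at most $1/400$, and

$$\mathbb E\big(D1_{\mathcal E}-|\xi|-|J|\big)\ge t/100-3t/400>0.$$

By (7) and Lemma 1(ii), $\bar\tau\ge\theta\alpha/(8\rho)$. This completes the proof. □

**Corollary 1:** Let the RIP of order $3s$ hold, with any $\kappa$. AHT recovers every $X^*\in S$, for every $p$ and from every $X^0\in S$, if one of the following conditions holds:

$$\tau_1(s)<\underline\alpha\sin\frac\pi{2s},\qquad
\bar\tau<\frac{c\,\underline\alpha}{\sqrt\kappa\ln(2\kappa/(L\underline\alpha))},\qquad
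\bar\tau<\frac{c\,\underline\alpha}{\sqrt{\ln n}}.$$

*Proof:* Combine Proposition 1 with Theorems 1, 2 and 3, respectively, using $\underline\alpha\le1/U$. □

## III. WORST-CASE EXAMPLES

In this section, we show that the constant in Theorem 1 and the exponent of $\kappa$ in Theorem 2 cannot be improved.

### A. CONSTRUCTION

Let $V_1,V_2\in\mathbb R^{s\times p}$ have unit rows, and let $Q$ satisfy $\|Q\|_2\le1$ and $QV_2=V_1$. Choose finitely many linear functionals on $\mathbb R^{2s}$, called *probes*. Let $Z$ contain each probe as a row $6s+1$ times. For $\Lambda>0$, define the invertible matrix $A$ by

$$N=\begin{pmatrix}I&Q/2\\Q^\top/2&I\end{pmatrix},\qquad
A=\begin{pmatrix}N^{-1/2}&N^{-1/2}Z^\top\\0&\sqrt\Lambda\,I\end{pmatrix}.$$

Split $h=(h^1,h^2,h^3)$ and $g=Mh=(g^1,g^2,g^3)$ into two blocks of length $s$ and a block indexed by the rows of $Z$. With $h^0=(h^1,h^2)$ and $g^0=(g^1,g^2)$, direct multiplication gives

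$$h^0=Ng^0-Z^\top h^3,\qquad g^3=Zg^0+\Lambda h^3.\tag{12}$$

**Lemma 4:**

(i) If every row of $Z\binom0{V_2}$ has norm at most one, then $\tau_p(s)\ge1/2$.

(ii) If $h$ is $6s$-sparse and $\|g\|_\infty\le1$, then $\|Zg^0\|_\infty\le1$ and $\|h^3\|_\infty\le2/\Lambda$.

*Proof:* (i) Take $X=(V_1/2,0,0)$ and $X^*=(0,-V_2,0)$. By (12), the first two blocks of $G(X)$ are $0$ and $V_2$, and $\|G(X)\|_{2,\infty}=1$. Thus (2) holds with $\alpha=1/2$.

(ii) Each probe has a copy $l$ with $h_l=0$, and there $(Zg^0)_l=g_l$. The second bound then follows from (12). □

Below, a *spurious vector* is a spurious α-stationary point for $p=1$ at some sparsity level $s'\le3s$. We use Lemma 1(i) at that level, write $h,g$ for $H,G$, and scale so that $\|g\|_\infty=1$. Then $h$ is $6s$-sparse.

### B. THE EXACT CONSTANT

**Theorem 4:** For every $s\ge2$ and $\epsilon>0$, there is an invertible matrix $A$ with

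$$\tau_2(s)\ge\tfrac12,\qquad\tau_1(s)\le\bar\tau\le\tfrac12\sin\frac\pi{2s}+\epsilon.$$

Consequently, the supremum of $\tau_p(s)/\tau_1(s)$ in Theorem 1 equals $1/\sin(\pi/2s)$ for every $p\ge2$.

*Proof:* Put $\omega=\pi/(2s)$. For $i=1,\dots,s$, let the rows $u_i$ of $V_1$ and $v_i$ of $V_2$ be the planar unit vectors at angles $2i\omega$ and $(2i+1)\omega$. Then $V_1^\top V_1=V_2^\top V_2=(s/2)I$. Define $Q=(2/s)V_1V_2^\top$ and $\varphi(x)=(2/s)V_2^\top x$.

For a parameter $K\ge1$, take $\Lambda=K^2$ and the probes

$$Kg^1_j,\qquad K\big(g^2-V_2\varphi(g^2)\big)_j,\qquad\langle v_j^\perp,\varphi(g^2)\rangle\qquad(j=1,\dots,s),$$

where $v_j^\perp$ is $v_j$ rotated by $\pi/2$. On $\binom0{V_2}$, their values have norms $0$, $0$ and $1$. Lemma 4(i) gives $\tau_2(s)\ge1/2$.

Suppose that the bound on $\bar\tau$ fails for arbitrarily large $K$. Then there are spurious vectors with $K\to\infty$ and $\alpha\ge\gamma/2$, for a fixed $\gamma>\sin\omega$. Pass to a subsequence on which $R,T$ are fixed and $g^0$ converges. Let $z$ be the limit of $\varphi(g^2)$. Lemma 4(ii) gives $Z^\top h^3=O(1/K)$, and with (12) it yields

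$$g^0\to(0,V_2z),\qquad h\to(V_1z/2,\,V_2z,\,0),\qquad|\langle v_j^\perp,z\rangle|\le1.$$

On $R$, we have $g_i=0$ and $|h_i|\ge\gamma/2$. Hence $R$ lies in the first block, $|\langle u_i,z\rangle|\ge\gamma$ on $R$, and $z\ne0$. If $\langle v_j,z\rangle\ne0$, then $h^2_j$ and $g^2_j$ are eventually both nonzero, so this index belongs to $T$.

Let $\vartheta\in[0,\omega]$ be the angle between the line $z^\perp$ and the nearest line $\mathbb Rv_j$. Then $\|z\|\cos\vartheta\le1$. Some line $\mathbb Ru_i$ makes the angle $\omega-\vartheta$ with $z^\perp$, and for this index

$$|\langle u_i,z\rangle|\le\frac{\sin(\omega-\vartheta)}{\cos\vartheta}\le\sin\omega<\gamma.$$

We consider two cases.

*Case 1:* $\vartheta>0$. Then $|T|\ge s$ and $|R|\le s-1$.

*Case 2:* $\vartheta=0$. Then $|T|\ge s-1$. Two of the lines $\mathbb Ru_i$ make the angle $\omega$ with $z^\perp$, so $|R|\le s-2$.

Both cases contradict $|T|\le|R|$. □

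### C. DEPENDENCE ON THE CONDITION NUMBER

**Theorem 5:** For every integer $d\ge1$ and $s=2^d$, there is a matrix $A$ satisfying the RIP of order $6s$ with $L=1/3$ and $U=19d$, such that

$$\tau_d(s)\ge\frac12,\qquad\bar\tau\le\sqrt{\frac{32\ln(4d)}d}.$$

Consequently, for every $\kappa\ge57$, some matrix with $U/L\le\kappa$ and $\tau_d(s)\ge1/U$ has $\tau_d(s)/\bar\tau\ge c\sqrt{\kappa/\ln\kappa}$.

*Proof:* Let $V_1=V_2=V$ have as rows $v_i$ all vectors in $\{\pm d^{-1/2}\}^d$. Then $V^\top V=(s/d)I$. Put $Q=(d/s)VV^\top$ and $\varphi(x)=(d/s)V^\top x$, so that $\|\varphi(x)\|\le\sqrt{d/s}\,\|x\|$.

Choose a finite set $\mathcal N$ of unit vectors with $\max_{u\in\mathcal N}\langle u,z\rangle\ge\|z\|/2$ for all $z\in\mathbb R^d$. Take $\Lambda=5d$ and the probes $\langle u,\varphi(g^a)\rangle$, where $u\in\mathcal N$ and $a\in\{1,2\}$. Since $\varphi(V)=I$, Lemma 4(i) gives $\tau_d(s)\ge1/2$.

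*Step 1: The RIP.* Each row of $Z$ has norm $\sqrt{d/s}$. For $6s$-sparse $h$, we thus have $\|Z^\top h^3\|\le\sqrt{6d}\,\|h^3\|$. Put $\tilde h=h^0+Z^\top h^3$. Then

$$\|Ah\|^2=\tilde h^\top N^{-1}\tilde h+5d\|h^3\|^2,$$

and the eigenvalues of $N^{-1}$ lie in $[2/3,2]$. It follows that

$$\|Ah\|^2\le(2+17d)\|h\|^2\le19d\|h\|^2,$$

$$\|h\|^2\le2\|\tilde h\|^2+(12d+1)\|h^3\|^2\le3\|Ah\|^2.$$

*Step 2: Spurious vectors.* Take a spurious vector, and put $k=|T|$ and $x=k/s$. Since $\|Ah\|^2=\langle h_T,g_T\rangle\le\sqrt k\|h\|$, Step 1 gives $\|Ah\|^2\le3k$. Using $g^0=N^{-1}\tilde h$, we obtain

$$\|g^0\|^2\le6k,\qquad\|h^3\|^2\le3k/(5d).$$

Lemma 4(ii) also gives $\|\varphi(g^a)\|\le2$ and $\|h^3\|_\infty\le2/(5d)$. Therefore,

$$\tfrac12\|\varphi(g^a)\|\le\min\{1,\,1.3\sqrt{dx}\},\qquad\frac ds\|h^3\|_1\le\min\{2.4,\,1.9\sqrt{dx}\}.\tag{13}$$

If $\alpha\le2/(5d)$, the desired bound holds. Otherwise, $R$ lies in the first two blocks. For $i\in R$ in block $a$, (12) and $g_i=0$ give $h_i=\langle v_i,z_a\rangle$, where

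$$z_a=\tfrac12\varphi(g^{3-a})-\frac ds\sum_lh^3_l\,u_l.$$

The sum runs over the copies of the probes acting on block $a$, and $u_l\in\mathcal N$ defines probe $l$. By (13), $\|z_a\|^2\le16\min\{1,dx\}$.

Hoeffding's inequality on the hypercube now gives

$$k\le|R|\le4s\exp\left(-\frac{d\alpha^2}{32\min\{1,dx\}}\right).$$

Thus $d\alpha^2\le32\min\{1,dx\}\ln(4/x)\le32\ln(4d)$, where we used that $x\ln(4/x)$ increases on $(0,1]$. The last assertion follows with $d=\lfloor\kappa/57\rfloor$. □

**Remark 1:** Both examples can be made underdetermined. Replace $A$ by $\operatorname{diag}(A,A')$, where $A'$ has fewer rows than columns and satisfies the RIP of order $6s$ with constants $1\pm\delta$ [15]. The spurious matrix of Lemma 4(i) remains spurious.

For a spurious vector, one diagonal block contains a nonempty part of $R$ that is at least as large as its part of $T$. If this is the block of $A$, then Lemma 1(ii) bounds $\alpha$ by the original $\bar\tau$. Otherwise, restrict $h,R,T$ to the block of $A'$. Then $\|h\|\le\sqrt{|T|}/(1-\delta)$ and $h_R=((I-A'^\top A')h)_R$, so $\alpha\le\delta/(1-\delta)$. For small $\delta$, the bounds of Theorems 4 and 5 are unchanged.

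**Remark 2:** The large ratios in these examples occur at step sizes well above $1/U$, in agreement with Theorem 3. They limit what α-stationarity can imply. They do not compare the trajectories of AHT for different $p$.

## IV. CONCLUSION

In this paper, we compared the critical step sizes of the noiseless SMV and JSR problems on the same sensing matrix. When any $2s$ columns are independent, the worst ratio is exactly $1/\sin(\pi/2s)$. Under the RIP of order $3s$, with vectors of sparsity up to $3s$ and $\tau_p(s)\ge1/U$, the worst ratio lies between $c\sqrt{\kappa/\ln\kappa}$ and $C\sqrt\kappa\ln(2\kappa)$ for $\kappa\ge57$. We did not close this logarithmic gap, and we do not know whether the factor $\sqrt{\ln n}$ in Theorem 3 can be replaced by a constant.
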